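\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bns}{\mathsf{bns}}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{A Short Regret Analysis for Cooperative Reinforcement Learning\\ with Hierarchical Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative learning is hard to analyze when one agent cannot see what the other does. We consider two-agent episodic Markov decision processes (MDPs) in which a leader acts first, a follower responds, and the response is hidden from the leader. Kao, Wei, and Subramanian proved that if the leader runs optimistic Q-learning and the follower runs optimistic value iteration, then the regret is $\otil(\sqrt{H^7S^2ABT}+H^3SA)$. Here $H$ is the horizon, $S$ counts the states, $A$ and $B$ count the actions of the two agents, and $T$ counts the episodes. We give a short proof of this theorem whose only outside tool is the Hoeffding--Azuma inequality. We write the Q-learning update as a telescoping identity and sum it twice, once for optimism and once for the regret. For the same algorithm, the proof gives the stronger bound $\order(\sqrt{H^5S^2ABT\log(T/\delta)})$ with probability $1-2\delta$.
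\end{abstract}

\section{Introduction}\label{sec:intro}

In multi-agent reinforcement learning, agents with a common goal often hold different information. An agent who does not see her partner's actions faces an environment that drifts as the partner learns, so single-agent guarantees do not apply to her. Communication removes this problem, and so does having each agent simulate the other. \citet{KWS22} showed that neither is needed when the information is \emph{hierarchical}, meaning that a follower sees the leader's action before choosing his own. In their algorithm for MDPs, the leader runs UCB-H \citep{JABJ18} with an enlarged bonus, and the follower runs UCBVI \citep{AOM17} on the joint action space. Their main theorem bounds its regret by $\otil(\sqrt{H^7S^2ABT}+H^3SA)$.

Their proof expands the leader's estimate as a weighted average of all her past targets, and much of the work goes into handling the weights. It imports several estimates on them, proves a weighted concentration inequality with an $\epsilon$-net, and solves a linear program to control a weighted sum of the follower's bonuses. It then applies the performance difference lemma, splits the regret between the agents, and bounds each share through a cumulative error lemma for that agent.

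In this paper, we prove the theorem without any of these steps. The weights never appear. Instead, we use the fact that an update $q_n=(1-\alpha_n)q_{n-1}+\alpha_ny_n$ with $\alpha_n=\frac{H+1}{H+n}$ can be written as
\[
nq_n-(n-1)q_{n-1}=(H+1)y_n-Hq_n .
\]
Summing from the last time the estimate was above a threshold reduces the leader's optimism to an \emph{unweighted} bound on consecutive visits. That bound follows by looking at the last time the follower played each action. Summing from $n=1$ gives a single recursion for the joint regret. As a by-product, the bound improves by a factor of $H$ and loses its additive term (Theorem~\ref{thm:main}).

\paragraph{Related work.}
The closest work is \citet{KWS22}, and we know of no other proof of their theorem. The model and the algorithms are theirs. So is the insight that the leader should be more optimistic than the follower, which is the statement of Lemma~\ref{lem:key}; we prove it differently. Lemma~\ref{lem:follower} is the usual analysis of optimistic value iteration and also appears in their paper. A regret recursion with ratio $1+1/H$ is due to \citet{JABJ18}, who derive it for a single agent from the weights. Among later works, \citet{DIJLS24} study decentralized leader--follower bandits with different rewards for the two agents. \citet{XBC26} study MDPs with hidden actions and common rewards in which all players maintain the same joint Q-table, a form of coordination that the hierarchical algorithm avoids. Their analysis also uses the weights.

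Several elementary devices below are borrowed. The union bound over the vertices of a cube is the one behind the $\ell_1$ inequality of \citet{WOSVW03}. Looking at the last play of an action is standard for bandits; see \citet{CDP20} for a bound of this kind for UCB run over other bandit algorithms. Summing from a last crossing is the classical treatment of the queueing recursion of \citet{Lin52}. Rearranging a running average so that it telescopes is familiar in online optimization, for example in \citet{Cut19}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $n^+=\max\{n,1\}$. The leader is U1 and the follower is U2. As in \citet{KWS22}, we assume $S,A,B,H\le T$. The regret is then zero if $T=1$, so let $T\ge2$. Fix $\delta\in(0,1)$ and put $\iota=\log(T/\delta)\ge\log 2$.

\paragraph{Two-agent hierarchical bandits.}
In round $t\in[T]$, U1 picks $a_t\in[A]$. U2 sees it and picks $b_t\in[B]$, which U1 never sees. Both receive a reward $r_t\in[0,1]$ with conditional mean $\mu_{a_t,b_t}$. Actions are labeled so that $\mu_{1,1}\ge\mu_{a,1}\ge\mu_{a,b}$, and $\Reg(T)=\sum_{t=1}^T(\mu_{1,1}-\mu_{a_t,b_t})$.

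\paragraph{Two-agent hierarchical MDPs.}
The state space $\calS$ has $S$ elements. Episode $t\in[T]$ begins in an arbitrary state $s_{t,1}$. At step $h\in[H]$, both agents see $s_{t,h}$, and they pick $a_{t,h}$ and $b_{t,h}$ as above. Let $x=(s_{t,h},a_{t,h},b_{t,h})$. Given the past, the common reward $r_{t,h}\in[0,1]$ has mean $R(x)$ and the next state $s_{t,h+1}$ has law $P(\cdot|x)$. Both $R$ and $P$ are unknown. For $V:\calS\to\mathbb R$, let
\[
\calT V(x)=R(x)+\sum_{s'}P(s'|x)V(s').
\]
A policy pair $\pi$ consists of maps $\pi^1_h:\calS\to[A]$ and $\pi^2_h:\calS\times[A]\to[B]$. Its value is $V^\pi_h(s)=\calT V^\pi_{h+1}(s,a,b)$, where $a=\pi^1_h(s)$ and $b=\pi_h^2(s,a)$. The optimal values are $Q_{*,h}=\calT V_{*,h+1}$ and $V_{*,h}(s)=\max_{a,b}Q_{*,h}(s,a,b)$. All value functions, including the estimates below, are zero at step $H+1$. Thus $0\le V_h^\pi\le V_{*,h}\le H-h+1$. If $\pi_t$ is the pair used in episode $t$, the regret is
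\[
\Reg(T)=\sum_{t=1}^T\big(V_{*,1}(s_{t,1})-V^{\pi_t}_1(s_{t,1})\big).
\]

\paragraph{Benchmark.}
Our target is the theorem that closes Section~4 of \citet{KWS22}. It states that, for suitable universal constants $c$ and $c'$, Algorithm~\ref{alg:mdp} below (their Algorithm~2) has regret $\otil(H^{3.5}S\sqrt{ABT}+H^3SA)$ with probability $1-\order(\delta)$.

\section{Learning Hierarchical Bandits}\label{sec:bandit}

We first illustrate the last-play argument on the gap-independent bandit bound of \citet{KWS22}. Section~\ref{sec:mdp} does not depend on this section. Let $n_t(a)$ count the plays of $a$ before round $t$, and let $\hat\mu_t(a)$ be their average reward (zero if there are none).

\begin{ass}\label{ass:U2}
There is a constant $\kappa\ge1$ such that, with probability at least $1-\delta$, all $t$ and $a$ satisfy $\sum_{j<t:\,a_j=a}(\mu_{a,1}-\mu_{a,b_j})\le\sqrt{\kappa Bn_t(a)\iota}$.
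\end{ass}

\begin{theorem}
Let Assumption~\ref{ass:U2} hold, and let U1 maximize the index $\hat\mu_t(a)+(\sqrt{\kappa B}+c)\sqrt{\iota/n_t(a)^+}$ with $c\ge2$. With probability at least $1-2\delta$, we have $\Reg(T)\le(\sqrt{\kappa B}+3c)\sqrt{AT\iota}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:azuma}, $|\sum_{j<t:\,a_j=a}(r_j-\mu_{a,b_j})|\le c\sqrt{n_t(a)\iota}$ for all $t$ and $a$, except with probability $2AT(\delta/T)^8\le\delta$. Together with Assumption~\ref{ass:U2}, this keeps the index of action $1$, and hence the largest index, at least $\mu_{1,1}$. Suppose $a$ is played for the last time in round $t$, and let $n=n_t(a)$. Its index is then the largest, so
\[
\sum_{j:\,a_j=a}(\mu_{1,1}-\mu_{a,b_j})\le 1+n\big(\mu_{1,1}-\hat\mu_t(a)\big)+c\sqrt{n\iota}\le(\sqrt{\kappa B}+3c)\sqrt{(n+1)\iota}.
\]
Sum over the actions that are played and apply Cauchy--Schwarz.
\end{proof}

\section{Learning Hierarchical MDPs}\label{sec:mdp}

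In an MDP, the main difficulty is to show that U1 stays optimistic. Her targets are lowered whenever U2 explores, and U2 may keep exploring because he overrates later actions that U1 does not take. \citet{KWS22} resolve this by comparing U1's estimates with those of U2. We keep this plan.

Algorithm~\ref{alg:mdp} is their algorithm with the episode indices written out. The counts $n_{t,h}(s,a)$ and $n_{t,h}(x)$ record the visits to $(s,a)$ and to $x=(s,a,b)$ at step $h$ before episode $t$. The empirical backup $\widehat\calT_{t,h}V(x)$ is the average of $r_{j,h}+V(s_{j,h+1})$ over the episodes $j<t$ that visit $x$ at step $h$. If there are none, it is the average of $V$ over $\calS$. Ties are broken by any rule fixed at the start of the episode, which defines $\pi_t$.

\begin{algorithm}[ht]
\caption{UCB-H/UCBVI \citep{KWS22}}\label{alg:mdp}
\textbf{define:} $\alpha_n=\frac{H+1}{H+n}$, \ $\bns^1_n=C_1/\sqrt{n^+}$, \ $\bns^2_n=C_2/\sqrt{n^+}$, and
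\begin{align*}
C_1&=c'\sqrt{H^3SB\iota}, & V^1_{t,h}(s)&=\min\{H,\max_aQ^1_{t,h}(s,a)\},\\
C_2&=c\sqrt{H^2S\iota}, & V^2_{t,h}(s)&=\max_{a,b}Q^2_{t,h}(s,a,b).
\end{align*}
\textbf{initialize:} $Q^1_{1,h}\equiv H$ and $Q^2_{1,h}\equiv H$ for all $h\in[H]$.

\textbf{for} $t=1,\dots,T$:
\begin{enumerate}
\item At each step $h$, U1 plays $a_{t,h}\in\argmax_aQ^1_{t,h}(s_{t,h},a)$, and then U2 plays $b_{t,h}\in\argmax_bQ^2_{t,h}(s_{t,h},a_{t,h},b)$.
\item For each $h$, U1 changes only the entry $(s,a)=(s_{t,h},a_{t,h})$. With $n=n_{t+1,h}(s,a)$,
\[
Q^1_{t+1,h}(s,a)=(1-\alpha_n)Q^1_{t,h}(s,a)+\alpha_n\big(r_{t,h}+V^1_{t,h+1}(s_{t,h+1})+\bns^1_n\big).
\]
\item For $h=H,\dots,1$ and every $x$, with $n=n_{t+1,h}(x)$, U2 sets
\[
Q^2_{t+1,h}(x)=\min\big\{Q^2_{t,h}(x),\ \widehat\calT_{t+1,h}V^2_{t+1,h+1}(x)+\bns^2_n\big\}.
\]
\end{enumerate}
\end{algorithm}

We allow any constants $c\ge4$ and $c'\ge6c$. These give
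\begin{equation}\label{eq:const}
C_1\ge C_2\ge H\qquad\text{and}\qquad C_1^2\ge16(H+1)BC_2^2 .
\end{equation}
By construction, $Q^2_{t,h}$ and $V^2_{t,h}$ take values in $[0,H]$ and are non-increasing in $t$.

We now state four lemmas, in which $t$ ranges over $[T+1]$. Their proofs are in Appendix~\ref{app:proofs}.

\begin{definition}
A \emph{run} of a pair $(s,a)$, or of a triple $(s,a,b)$, at step $h$ is the set of all episodes in some interval of $[T]$ that visit it at step $h$.
\end{definition}

One concentration event serves both agents.

\begin{lemma}\label{lem:conc}
The following event $\calE$ has probability at least $1-\delta$. For all $h$ and $x$, every nonempty run $I$ of $x$ at step $h$, and every $V:\calS\to[0,H]$,
\[
\bigg|\frac1{|I|}\sum_{j\in I}\big(r_{j,h}+V(s_{j,h+1})\big)-\calT V(x)\bigg|\le\frac{C_2}{\sqrt{|I|}}.
\]
\end{lemma}

The other three lemmas are deterministic consequences of $\calE$. The first is standard.

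\begin{lemma}\label{lem:follower}
On $\calE$, for all $t,h,x$, we have
$Q_{*,h}(x)\le Q^2_{t,h}(x)\le\calT V^2_{t,h+1}(x)+2\,\bns^2_{n_{t,h}(x)}$.
\end{lemma}

The next lemma plays the role of Assumption~\ref{ass:U2}. Measured by his own value estimates, U2 has a bandit-like regret bound on every run.

\begin{lemma}\label{lem:run}
On $\calE$, for all $t,h,s,a$ and every run $I\subseteq[t-1]$ of $(s,a)$ at step $h$,
\[
\sum_{j\in I}\big(r_{j,h}+V^2_{j,h+1}(s_{j,h+1})\big)\ \ge\ |I|\max_bQ^2_{t,h}(s,a,b)-4C_2\sqrt{B|I|}.
\]
\end{lemma}

We turn to U1. For fixed $(h,s,a)$, let $t_1<t_2<\cdots$ be the episodes that visit $(s,a)$ at step $h$. Let $q_n$ be her estimate for this pair after $n$ visits, so that $q_0=H$, and let
\[
y_n=r_{t_n,h}+V^1_{t_n,h+1}(s_{t_n,h+1})+\bns^1_n
\]
be her $n$-th target. Her update reads $(H+n)q_n=(n-1)q_{n-1}+(H+1)y_n$. Equivalently, for any real $w$,
\begin{equation}\label{eq:id}
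n(q_n-w)-(n-1)(q_{n-1}-w)=(H+1)(y_n-w)-H(q_n-w).
\end{equation}
The left side telescopes. While $q_n$ is below $w$, the term $-H(q_n-w)$ is positive and can be dropped. What remains is a plain sum of targets over a run, and Lemma~\ref{lem:run} bounds it from below. This gives the comparison between the agents.

\begin{lemma}\label{lem:key}
On $\calE$, for all $t,h,s,a$, we have $Q^1_{t,h}(s,a)\ge\max_bQ^2_{t,h}(s,a,b)$ and $V^1_{t,h}(s)\ge V^2_{t,h}(s)$.
\end{lemma}

A second use of \eqref{eq:id} proves the main theorem.

\begin{theorem}\label{thm:main}
Let $c\ge4$ and $c'\ge6c$. With probability at least $1-2\delta$, Algorithm~\ref{alg:mdp} satisfies
\[
\Reg(T)\le 11c'\sqrt{H^5S^2ABT\log(T/\delta)} .
\]
\end{theorem}

\begin{proof}
Let $\lambda=1+1/H$, and define
\[
v_{t,h}=V^{\pi_t}_h(s_{t,h}),\qquad \xi_{t,h}=r_{t,h}+v_{t,h+1}-v_{t,h},\qquad d_{t,h}=V^1_{t,h}(s_{t,h})-v_{t,h},\qquad D_h=\sum_{t=1}^Td_{t,h}.
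\]
Suppose $\calE$ holds. Lemmas~\ref{lem:follower} and~\ref{lem:key} give $V^1_{t,1}\ge V_{*,1}$, so $\Reg(T)\le D_1$.

Fix $h$ and a pair $(s,a)$ that is visited $N\ge1$ times in total at step $h$. Sums over $n$ below range over $[N]$. By the same two lemmas, $q_N\ge\max_bQ_{*,h}(s,a,b)\ge v_{t_n,h}$ for every $n$, since $\pi_{t_n}$ plays $a$ in state $s$ at step $h$. Summing \eqref{eq:id} with $w=0$ therefore gives
\begin{equation}\label{eq:sum}
(H+1)\sum_ny_n-H\sum_nq_n=Nq_N\ge\sum_nv_{t_n,h}.
\end{equation}
Hence
\begin{align*}
\sum_nd_{t_n,h}
&\le\sum_n(q_{n-1}-v_{t_n,h}) \tag{U1 is greedy}\\
&\le H+\sum_n(q_n-v_{t_n,h}) \tag{$q_0=H$ and $q_N\ge0$}\\
&\le H+\lambda\sum_n(y_n-v_{t_n,h}) \tag{by \eqref{eq:sum}}\\
&=H+\lambda\sum_n\big(d_{t_n,h+1}+\xi_{t_n,h}+\bns^1_n\big)\\
&\le 5C_1\sqrt N+\lambda\sum_n\big(d_{t_n,h+1}+\xi_{t_n,h}\big),
\end{align*}
where the last step uses $H\le C_1$, $\lambda\le2$, and $\sum_nn^{-1/2}\le2\sqrt N$. Summing over the visited pairs and applying Cauchy--Schwarz, we get
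\[
D_h\le5C_1\sqrt{SAT}+\lambda D_{h+1}+\lambda\sum_{t=1}^T\xi_{t,h}.
\]
Since $D_{H+1}=0$ and $\sum_{h=1}^H\lambda^{h-1}=H(\lambda^H-1)\le2H$, it follows that on $\calE$,
\[
\Reg(T)\le10HC_1\sqrt{SAT}+\sum_{t=1}^T\sum_{h=1}^H\lambda^h\xi_{t,h}.
\]

We bound the double sum without conditioning on $\calE$. By the Bellman equation for $\pi_t$, its $HT$ terms are martingale differences in order of play. Each has conditional range at most $eH$, because $r_{t,h}+v_{t,h+1}\in[0,H]$ and $\lambda^h\le e$. By Lemma~\ref{lem:azuma}, with probability at least $1-\delta$ the sum is at most $eH\sqrt{HT\iota/2}\le C_1\sqrt T$. A union bound gives $\Reg(T)\le11HC_1\sqrt{SAT}$ with probability at least $1-2\delta$, as claimed.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:con}

The main theorem of \citet{KWS22} follows from an unweighted bound on runs and a telescoping form of the leader's update. The extra factor of $H$ in their bound comes from charging the full accumulated estimation error to each of the $H$ steps, whereas a single recursion charges it once. A factor of $\sqrt{H^3S}$ still separates Theorem~\ref{thm:main} from the lower bound $\Omega(\sqrt{H^2SABT})$ that they quote. We have kept their bonuses unchanged, and it would be interesting to see how much of this gap smaller bonuses can close.

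\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The left side is convex in $V$, so it suffices to treat $V\in\{0,H\}^{\calS}$. Fix such a $V$, a step $h$, a triple $x$, and $1\le i\le i'\le T$. Consider the run formed by the $i$-th through $i'$-th visits to $x$ at step $h$. Each $r_{j,h}+V(s_{j,h+1})$ lies in $[0,2H]$ and has conditional mean $\calT V(x)$. By Lemma~\ref{lem:azuma}, the probability that this run exists and violates the bound is at most
\[
2\exp\big(-C_2^2/(2H^2)\big)\le2(\delta/T)^{8S}.
\]
There are at most $2^S\cdot HSAB\cdot T^2\le2^ST^6$ choices, and $2^{S+1}T^6\le T^{8S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:follower}]
As long as $x$ is unvisited at step $h$, we have $Q^2_{t,h}(x)=H$ and both bounds hold, because $\bns^2_0\ge H$. If $n=n_{t,h}(x)\ge1$, the visits before episode $t$ form a run, so $\calE$ gives
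\[
\calT V^2_{t,h+1}(x)\ \le\ \widehat\calT_{t,h}V^2_{t,h+1}(x)+\bns^2_n\ \le\ \calT V^2_{t,h+1}(x)+2\,\bns^2_n .
\]
Now $Q^2_{t,h}(x)$ is the minimum of $H$ and the values of the middle expression up to time $t$. This proves the upper bound. For the lower bound, use backward induction on $h$. If $V^2_{t,h+1}\ge V_{*,h+1}$ for all $t$, then every term in that minimum is at least $\calT V_{*,h+1}(x)=Q_{*,h}(x)$. Hence $Q^2_{t,h}\ge Q_{*,h}$ and $V^2_{t,h}\ge V_{*,h}$ for all $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
For each $b$, the set $I_b=\{j\in I:b_{j,h}=b\}$ is a run of $x=(s,a,b)$. Suppose it has $k\ge1$ elements, and let $\ell$ be the last one. Then $n_{\ell,h}(x)^+\ge(k-1)^+\ge k/2$, so $2\,\bns^2_{n_{\ell,h}(x)}\le3C_2/\sqrt k$. Since $V^2_{j,h+1}\ge V^2_{\ell,h+1}$ for $j\in I_b$, applying $\calE$ with $V=V^2_{\ell,h+1}$ gives
\begin{align*}
\frac1k\sum_{j\in I_b}\big(r_{j,h}+V^2_{j,h+1}(s_{j,h+1})\big)
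&\ge\calT V^2_{\ell,h+1}(x)-C_2/\sqrt k\\
&\ge Q^2_{\ell,h}(x)-4C_2/\sqrt k \tag{Lemma~\ref{lem:follower}}\\
&=\max_{b'}Q^2_{\ell,h}(s,a,b')-4C_2/\sqrt k \tag{U2 is greedy}\\
&\ge\max_{b'}Q^2_{t,h}(s,a,b')-4C_2/\sqrt k. \tag{$\ell<t$}
\end{align*}
Multiply by $k$, sum over $b$, and use $\sum_b\sqrt{|I_b|}\le\sqrt{B|I|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The first claim implies the second, because $V^2_{t,h}\le H$. By backward induction on $h$, we may thus assume $V^1_{j,h+1}\ge V^2_{j,h+1}$ for all $j$. (For $h=H$, both sides are zero.) Fix $t,s,a$, and let $N=n_{t,h}(s,a)$ and $u=\max_bQ^2_{t,h}(s,a,b)$. We must show that $q_N\ge u$. This holds if $N=0$, since $q_0=H$.

For $N\ge1$, put $\beta=\bns^1_N$ and $w=u+\beta/2$. Let $m$ be the largest index in $[N]$ with $q_m\ge w$, or $m=0$ if there is none, and let $k=N-m$. In either case $m(q_m-w)\ge0$, and $q_n<w$ for $m<n\le N$. Summing \eqref{eq:id} over these $n$ gives
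\begin{align*}
\frac{N}{H+1}(q_N-w)
&\ge\sum_{n=m+1}^N(y_n-w)\\
&\ge\sum_{n=m+1}^N\big(r_{t_n,h}+V^2_{t_n,h+1}(s_{t_n,h+1})+\beta-w\big) \tag{induction; $\bns^1_n\ge\beta$}\\
&\ge\frac{k\beta}2-4C_2\sqrt{Bk} \tag{Lemma~\ref{lem:run}}\\
&\ge-\frac{8BC_2^2}{\beta} \tag{AM--GM}\\
&\ge-\frac{N}{H+1}\cdot\frac\beta2. \tag{\eqref{eq:const} and $N\beta^2=C_1^2$}
\end{align*}
Therefore $q_N\ge w-\beta/2=u$.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}[Hoeffding--Azuma; Lemma~A.7 of \citealp{CL06}]\label{lem:azuma}
Let $X_1,\dots,X_n$ be martingale differences for a filtration $(\calF_i)_{i=0}^n$. Suppose $X_i\in[U_i,U_i+L]$, where $U_i$ is $\calF_{i-1}$-measurable and $L>0$ is a constant. Then, for every $z>0$,
\[
\mathbb P\Big[\sum_{i=1}^nX_i>z\Big]\le\exp\Big(-\frac{2z^2}{nL^2}\Big).
\]
\end{lemma}

When we apply the lemma along the visits to a fixed action or triple, $X_i$ is the centered outcome of the $i$-th visit, or zero if that visit never occurs. The $\sigma$-field $\calF_{i-1}$ is the history just before that outcome is drawn, or the whole history if the visit never occurs. These variables are martingale differences because a visit is determined before its outcome is drawn.

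\end{document}
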